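# The Exact Overshoot of Gradient-Free Nash Equilibrium Seeking in N-Cluster Games with Uncoordinated Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far uncoordinated constant step-sizes can drive the agents of a strongly monotone $N$-cluster game away from the Nash equilibrium. The standard estimate of this overshoot diverges with the ratio of the largest to the smallest step-size. We show that the overshoot is in fact bounded in terms of the condition number $\kappa$ of the game mapping alone. For the mean dynamics, its worst-case value over all nonlinear games, numbers of clusters and step-sizes is $\frac{1}{2\pi}\kappa\ln\kappa+\mathcal O(\kappa)$. We then prove that the same factor governs the gradient-free gradient-tracking algorithm of Pang and Hu at every iteration, up to its noise floor. This requires only a cap on the largest step-size. An explicit quadratic game shows that the leading term is already reached with four clusters.

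## I. Introduction

In an $N$-cluster game [3], the agents of each cluster cooperate to minimize a common cost while the clusters compete. Pang and Hu [2] proposed a Nash equilibrium (NE) seeking algorithm for such games that uses only cost values. In [1], they allowed each cluster its own constant step-size, provided that the relative standard deviation $\epsilon_\alpha$ of the step-sizes is below $\chi/(2\sqrt nL)$. Here $\chi$ is the monotonicity constant, $L$ the smoothness constant and $n$ the number of agents.

This condition makes the distance to the NE decrease along the mean dynamics, but rival clusters have no reason to meet it. Without it, the mean dynamics still converge, by a weighted-norm argument in the spirit of Rosen [4]; see also [5]. However, that argument allows the distance to grow first by a factor $\sqrt{\alpha_{\max}/\alpha_{\min}}$. Such growth matters when the actions are physical, like the sensor positions in [1]. We therefore ask: *if the step-sizes are not coordinated at all, how far from the NE can the actions be driven?*

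Existing finite-time results do not answer this question. Chasnov *et al.* [6] obtain local bounds for non-uniform step-sizes under conditions on the step-size-scaled Jacobian. Recent constant-step bounds for nonlinear stochastic approximation [7] concern two separated time scales. The closest result that we know is linear. Schwenninger's estimate for analytic semigroups [8] implies the bound $\frac2\pi\kappa(\ln\kappa+6)$ for the mean dynamics of quadratic games (Remark 1). It rests on a resolvent integral, which is unavailable for nonlinear games.

*Contributions:* 1) For all strongly monotone games, we bound the overshoot of the mean dynamics independently of the step-sizes, the dimension and the number of clusters. 2) We show that this bound is optimal, including its leading constant $1/(2\pi)$. 3) We extend it to the algorithm of [1], uniformly in time. The step-size cap and the noise floor depend polynomially on the problem data and do not involve any step-size ratio.

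*Notations:* The Euclidean and spectral norms are denoted by $\|\cdot\|$. For a random vector $v$, let $\|v\|_{\mathbb E}\triangleq(\mathbb E\|v\|^2)^{1/2}$. For a function $F$ of time, let $\Delta_hF(s)\triangleq F(s+h)-F(s)$. The imaginary unit is $\mathrm i$. The letter $c$ denotes absolute constants, which may change from line to line.

## II. Problem Statement

### A. Problem Formulation

Cluster $i\in\{1,\dots,N\}$ has $n_i$ agents, and $n\triangleq\sum_in_i$. Its agent $j$ has an action $x^i_j\in\mathbb R$ and a cost $f^i_j:\mathbb R^n\to\mathbb R$. The cluster chooses $x^i\in\mathbb R^{n_i}$ to minimize $f^i\triangleq\frac1{n_i}\sum_jf^i_j$, and its agents communicate with weights $\mathcal A^i=[a^i_{jl}]$. The game mapping is $\Phi\triangleq(\nabla_{x^i}f^i)_{i=1}^N$. We keep the assumptions of [1].

**Assumption 1.** Each $\mathcal A^i$ is doubly stochastic, with a positive diagonal and a strongly connected graph.

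**Assumption 2.** Each $f^i_j$ is convex in $x^i$ and has an $L$-Lipschitz gradient on $\mathbb R^n$.

**Assumption 3.** The mapping $\Phi$ is $\chi$-strongly monotone and $\kappa\chi$-Lipschitz.

The Lipschitz condition only names a constant, since Assumption 2 allows $\kappa=\sqrt NL/\chi$. The unique NE $x^*$ is the zero of $\Phi$. Define
$$\sigma\triangleq\max_i\|\mathcal A^i-\tfrac1{n_i}\mathbf 1\mathbf 1^\top\|<1,\qquad G\triangleq\max_{i,j}\|\nabla f^i_j(x^*)\|.$$

Given step-sizes $\alpha^i>0$, let $D\triangleq\operatorname{diag}(\alpha^1I_{n_1},\dots,\alpha^NI_{n_N})$. The mean dynamics are
$$\dot X=-D\Phi(X),\qquad X(0)=x_0.\tag{1}$$

**Definition 1** (Overshoot). Let $\Omega(\kappa)$ be the supremum of $\|X(t)-x^*\|/\|x_0-x^*\|$ over all games of any size that satisfy Assumptions 2 and 3 with this $\kappa$, all step-sizes, all $x_0\ne x^*$ and all $t\geq0$.

A common rescaling of the step-sizes only rescales time in (1). Thus the overshoot cannot be removed by making all step-sizes small.

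### B. Preliminaries

For $\mu>0$ and $\zeta\sim\mathcal N(0,I_n)$, the oracle of agent $j$ for action $k$ in cluster $i$ is
$$g^i_{jk}(x,\zeta)\triangleq\frac{f^i_j(x+\mu\zeta)-f^i_j(x)}{\mu}[\zeta]^i_k,$$
where $[\zeta]^i_k$ is the coordinate corresponding to $x^i_k$. Its mean is $\mathbb E\nabla_{x^i_k}f^i_j(x+\mu\zeta)$ [9].

The smoothed game has mapping $\Phi_\mu(x)\triangleq\mathbb E\Phi(x+\mu\zeta)$. Averaging preserves Assumptions 2 and 3 with the same constants. Hence its NE $x^*_\mu$ satisfies
$$\|x^*_\mu-x^*\|\le\|\Phi_\mu(x^*)\|/\chi\le\kappa\sqrt n\,\mu.\tag{2}$$
We write $X_\mu$ for the solution of (1) with $\Phi_\mu$ in place of $\Phi$.

## III. Overshoot of NE Seeking in N-Cluster Games

### A. Algorithm

Let $g^i_{jk,t}\triangleq g^i_{jk}(x_t,\zeta^i_{j,t})$, where the $\zeta^i_{j,t}$ are independent standard Gaussian vectors. The algorithm of [1] is
$$\begin{aligned}
y^i_{jk,t+1}&=\textstyle\sum_la^i_{jl}y^i_{lk,t}-\alpha^i\varphi^i_{jk,t},\qquad x^i_{j,t+1}=y^i_{jj,t+1},\\
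\varphi^i_{jk,t+1}&=\textstyle\sum_la^i_{jl}\varphi^i_{lk,t}+g^i_{jk,t+1}-g^i_{jk,t},
\end{aligned}\tag{3}$$
with $\varphi^i_{jk,0}=g^i_{jk,0}$. We take $x_0$ deterministic and $y^i_{jk,0}=x^i_{k,0}$, so that $x_0-x^*$ is the only initial error.

### B. Main Results

The first theorem determines the overshoot. Its upper bounds are proved in Sec. IV-B and its lower bounds in Sec. V.

**Theorem 1.** *For every $\kappa\ge1$,*
$$\frac{\kappa\ln\kappa}{2\pi}-c\kappa\le\Omega(\kappa)\le\frac{\kappa\ln\kappa}{2\pi}+5\kappa.\tag{4}$$
*For large $\kappa$, there is a quadratic game with four clusters whose overshoot is at least $\frac{\kappa}{2\pi}(\ln\kappa-\ln\ln\kappa)-c\kappa$. Moreover, under Assumptions 2 and 3, every solution of (1) satisfies*
$$\|X(t)-x^*\|\le\sqrt e\,\Omega(\kappa)\,e^{-\chi\alpha_{\min}t}\|x_0-x^*\|.\tag{5}$$

The second theorem, proved in Sec. IV-D, concerns the algorithm itself.

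**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\varepsilon\in(0,1]$. There is a constant $C$, bounded by a fixed polynomial in $n$, $L/\chi$, $\kappa$, $1/(1-\sigma)$ and $1/\varepsilon$, with the following property. For any positive step-sizes with $\chi\alpha_{\max}\le1/C$, any $\mu>0$ and all $t\ge0$, the iterates of (3) satisfy*
$$\|x_t-X_\mu(t)\|_{\mathbb E}\le\varepsilon\|x_0-x^*\|+C\big(G\sqrt{\alpha_{\max}/\chi}+\mu\big),\tag{6}$$
$$\|x_t-x^*\|_{\mathbb E}\le(\Omega(\kappa)+\varepsilon)\|x_0-x^*\|+C\big(G\sqrt{\alpha_{\max}/\chi}+\mu\big).\tag{7}$$
*The statement is false if $\Omega(\kappa)$ is replaced by any smaller number.*

**Remark 1.** Let $\Phi(x)=Ax$, $\operatorname{Re}\lambda\ge0$ and $z=\lambda(\lambda+DA)^{-1}x$. Then $Az=\lambda D^{-1}(x-z)$, so $\operatorname{Re}\langle Az,x-z\rangle\ge0$ and $\|z\|\le\kappa\|x\|$. By [8, Remark 2.9], this resolvent bound gives $\|e^{-tDA}\|\le\frac2\pi\kappa(\ln\kappa+6)$. Theorem 1 removes linearity, divides the leading constant by four, and shows that it cannot be reduced further.

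**Remark 2.** The logarithm comes from competition and oscillation. In a potential game, the potential decreases along (1), so the overshoot is at most $\sqrt\kappa$. If some clusters stay at $x_0$ and the others settle at their equilibrium response, strong monotonicity bounds the displacement by $\kappa\|x_0-x^*\|$.

## IV. Overshoot Analysis

Dividing the costs by $\chi$ and multiplying the step-sizes by $\chi$, we assume $\chi=1$. Let $\|v\|_*^2\triangleq\langle v,D^{-1}v\rangle$. Any two solutions $X,X'$ of the equation in (1) obey
$$\tfrac{d}{dt}\|X-X'\|_*^2\le-2\|X-X'\|^2.\tag{8}$$
In particular, $X-x^*$ and $\dot X$ decay exponentially.

The analysis has three steps: 1) bound the time increments of $X$ without reference to $D$; 2) recover pointwise values from these increments; 3) compare (3) with (1) on every time scale. Comparing a solution with its own time shift is a classical device for monotone evolution equations [10].

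### A. Auxiliary Analysis of the Mean Dynamics

Let $b\triangleq\|\Phi(x_0)\|$ and $\xi\triangleq x_0-\frac12\Phi(x_0)$. Define $Y(t)\triangleq X(t)-\xi$ for $t\ge0$ and $Y(t)\triangleq0$ for $t<0$. We first bound the increments in mean square.

**Lemma 1.** *For all $h>0$ and $s\ge0$,*
$$\int_{\mathbb R}\|\Delta_hY\|^2\le\frac{b^2h}4,\qquad\|\Delta_hX(s)\|_*^2\le\frac{b^2h}2.$$

*Proof:* Strong monotonicity gives
$$\tfrac12\tfrac d{dt}\|X-x_0\|_*^2\le-\|X-x_0\|^2-\langle\Phi(x_0),X-x_0\rangle=\tfrac14b^2-\|Y\|^2.$$
Hence $\frac12\|\Delta_hX(0)\|_*^2+\int_0^h\|Y\|^2\le b^2h/4$. By (8) with $X'=X(\cdot+h)$, the function $\|\Delta_hX\|_*$ is non-increasing, and $\int_0^\infty\|\Delta_hX\|^2\le\frac12\|\Delta_hX(0)\|_*^2$. Both claims follow, because
$$\int_{\mathbb R}\|\Delta_hY\|^2=\int_0^h\|Y\|^2+\int_0^\infty\|\Delta_hX\|^2.\qquad\blacksquare$$

Next, we show that near time $t$ the solution varies little on scales below $t/\kappa$.

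**Lemma 2.** *For all $t,h>0$, we have $\|\Delta_hX(t)\|\le b\sqrt{8\kappa h/t}$.*

*Proof:* Let $V\triangleq\|\dot X\|_*^2$. Integrate (8) with $X'=X(\cdot+h)$, divide by $h^2$ and let $h\to0$. This shows that $V$ is non-increasing and
$$\int_\tau^\infty\|\dot X\|^2\le V(\tau)/2.\tag{9}$$
Since $D^{-1}\dot X=-\Phi(X)$, we have $\|\Delta_r\dot X\|_*^2\le\kappa\|\Delta_r\dot X\|\,\|\Delta_rX\|$. In $L^2(\tau,\infty)$, the last two factors have norms at most $2$ and $r$ times that of $\dot X$. Thus
$$\int_\tau^\infty\|\Delta_r\dot X\|_*^2\le\kappa rV(\tau).$$
The identity $\dot X=\frac1h\Delta_hX-\frac1h\int_0^h\Delta_r\dot X\,dr$ and Lemma 1 give
$$V(s)\le\frac{b^2}h+\frac2h\int_0^h\|\Delta_r\dot X(s)\|_*^2\,dr.$$
Integration over $s\in[\tau,2\tau]$ yields $\tau V(2\tau)\le b^2\tau/h+\kappa hV(\tau)$. With $h=\tau/(4\kappa)$, this becomes
$$2\tau V(2\tau)\le8\kappa b^2+\tfrac12\tau V(\tau).$$
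As $\sup_ttV(t)$ is finite, it is at most $16\kappa b^2$. The claim follows from (9) and the Cauchy–Schwarz inequality. $\blacksquare$

### B. Proof of the Upper Bounds in Theorem 1

By rescaling $D$, it suffices to bound $X(1)$. Let
$$\psi\triangleq\kappa\mathbf 1_{[1,1+1/\kappa]}-\mathbf 1_{[1,2]},\qquad\Psi(s)\triangleq\int_{-\infty}^s\psi.$$
Then $\Psi$ is a tent function on $[1,2]$, with $\|\Psi\|_{L^2}^2\le1/3$ and $\|\psi\|_{L^2}^2\le\kappa$. Since $\Delta_h\Psi=\psi*\mathbf 1_{[-h,0]}$, Young's convolution inequality bounds $\|\Delta_h\Psi\|_{L^2}$ by both $h\sqrt\kappa$ and $\sqrt h+h$. For $h\ge1$, disjointness of supports bounds it by $1$. Using these three bounds on $(0,1/\kappa]$, $[1/\kappa,1]$ and $[1,\infty)$ respectively,
$$\int_0^\infty h^{-3/2}\|\Delta_h\Psi\|_{L^2}\,dh\le\ln\kappa+6.\tag{10}$$

The derivative $dY$ is a finite vector measure, and its Fourier transform satisfies $\|\widehat{\Delta_hY}(\omega)\|=\|\widehat{dY}(\omega)\|\,|e^{\mathrm i\omega h}-1|/|\omega|$. Also, $\hat\Psi$ is integrable and $\int_0^\infty|e^{\mathrm i\omega h}-1|^2h^{-2}dh=\pi|\omega|$. Therefore,
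$$\begin{aligned}
\Big\|\int\psi Y\Big\|=\Big\|\int\Psi\,dY\Big\|&\le\frac1{2\pi}\int\|\widehat{dY}\|\,|\hat\Psi|\,d\omega\\
&=\frac1\pi\int_0^\infty\frac1{2\pi}\int\|\widehat{\Delta_hY}\|\,|\widehat{\Delta_h\Psi}|\,d\omega\,\frac{dh}{h^2}\\
&\le\frac1\pi\int_0^\infty\|\Delta_hY\|_{L^2}\|\Delta_h\Psi\|_{L^2}\frac{dh}{h^2}\le\frac b{2\pi}(\ln\kappa+6),
\end{aligned}$$
by Plancherel's theorem, Lemma 1 and (10). Now write
$$X(1)-x^*=\int\psi Y+\int_1^2Y+\Big(Y(1)-\kappa\int_1^{1+1/\kappa}Y\Big)+(\xi-x^*).$$
The second term has norm at most $(\int_0^2\|Y\|^2)^{1/2}\le b/\sqrt2$, by Lemma 1. The third has norm at most $\frac23\sqrt8\,b$, by Lemma 2. For the fourth,
$$\|\xi-x^*\|^2=\|x_0-x^*\|^2-\langle\Phi(x_0),x_0-x^*\rangle+b^2/4\le b^2/4.$$
The total is at most $b(\frac1{2\pi}\ln\kappa+5)$. Since $b\le\kappa\|x_0-x^*\|$, the upper bound in (4) follows.

For (5), let $\tau\triangleq1/(2\alpha_{\min})$. The case $t\le\tau$ is immediate. Otherwise, (8) and $\|v\|^2\ge\alpha_{\min}\|v\|_*^2$ give
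$$\frac1\tau\int_{t-\tau}^t\|X-x^*\|^2\le\alpha_{\min}\|X(t-\tau)-x^*\|_*^2\le e^{1-2\alpha_{\min}t}\|x_0-x^*\|^2.$$
Choose a time in $[t-\tau,t]$ at which the integrand does not exceed its average, and apply Definition 1 from that time. $\blacksquare$

### C. Auxiliary Analysis of the Algorithm

From now on, $\alpha\triangleq\alpha_{\max}$, and $C$ denotes constants that are polynomially bounded as in Theorem 2. We translate the game so that $x_\mu^*=0$.

Let $\zeta_t$ collect the samples at time $t$, and let $\mathcal H_t$ be generated by $\zeta_0,\dots,\zeta_{t-1}$. Stack all oracles into $g(x,\zeta)$, and put $g_t\triangleq g(x_t,\zeta_t)$. A bar denotes the average over $j$, so that $\bar g\in\mathbb R^n$, $\|\bar g\|\le\|g\|$ and $\mathbb E[\bar g_t|\mathcal H_t]=\Phi_\mu(x_t)$. Define
$$z_t\triangleq\bar y_t,\qquad\nu\triangleq\|g(0,\zeta)\|_{\mathbb E},\qquad\Lambda\triangleq\max\{\kappa,\ nL\sqrt{n+2},\ 5(1-\sigma)^{-3}\}.$$
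We first eliminate the trackers.

**Lemma 3.** *The following properties hold.*

1. *$\|g(x,\zeta)-g(x',\zeta)\|_{\mathbb E}\le\Lambda\|x-x'\|$ and $\nu\le C(G+\mu)$.*
2. *There are deterministic matrices $B_m$ with $\sum_{m\ge1}(m+1)\|B_m\|\le\Lambda$ such that*
$$z_{t+1}=z_t-D\bar g_t,\qquad x_t=z_t+\alpha\sum_{s<t}B_{t-s}g_s.\tag{11}$$

*Proof:* For 1), each of the at most $n^2$ entries of $g$ is Lipschitz in $x$ with constant $L\|\zeta\|\,|[\zeta]^i_k|$, whose mean square is $L^2(n+2)$. Also,
$$|g^i_{jk}(x^*,\zeta)|\le(G\|\zeta\|+\tfrac12L\mu\|\zeta\|^2)\,|[\zeta]^i_k|.$$
Together with (2), these estimates bound $\nu$.

For 2), double stochasticity gives $\bar\varphi_t=\bar g_t$, and hence the first identity. Fix $i,k$ and regard $y,\varphi,g$ as vectors indexed by $j$. With $\Pi\triangleq I-\frac1{n_i}\mathbf 1\mathbf 1^\top$, $P\triangleq\mathcal A^i\Pi$ and $g_{-1}\triangleq0$, iterating (3) gives
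$$\Pi y_t=-\alpha^i\sum_{s<t}(t-s)P^{t-s-1}\Pi(g_s-g_{s-1}).$$
The $k$-th entry of this vector is $x^i_{k,t}-z^i_{k,t}$. Thus the second identity holds with $\|B_1\|\le1$ and $\|B_m\|\le m\sigma^{m-1}+(m-1)\sigma^{m-2}$ for $m\ge2$. The weighted sum of these bounds is at most $5(1-\sigma)^{-3}$. $\blacksquare$

Assume $\alpha\le1/(16\Lambda^3)$, fix a horizon $T$, and define the finite quantities
$$M_0\triangleq\max_{t\le T}\|x_t\|_{\mathbb E},\qquad U\triangleq\nu+\Lambda M_0,\qquad\delta\triangleq\sqrt\alpha\,U,\qquad M\triangleq M_0+\delta.$$
We may suppose $U>0$, since otherwise $x_t=X_\mu(t)=0$ for $t\le T$. Lemma 3 gives, for $t\le T$,
$$\|g_t\|_{\mathbb E}\le U,\qquad\|x_t-z_t\|_{\mathbb E}\le\alpha\Lambda U\le\delta,\qquad\|z_t\|_{\mathbb E}\le M\le2U.\tag{12}$$
By orthogonality of martingale differences, any set $\mathcal I$ of at most $h$ times in $[0,T]$ satisfies
$$\Big\|\sum_{s\in\mathcal I}\bar g_s\Big\|_{\mathbb E}\le\kappa hM+\sqrt h\,U.\tag{13}$$

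Next, we compare the algorithm with the mean dynamics on average over time. Let $X^s$ solve $\dot X^s=-D\Phi_\mu(X^s)$ with $X^s(s)=z_s$. In particular, $X^0=X_\mu$.

**Lemma 4.** *For $0\le s\le t\le T$,*
$$\sum_{r=s}^t\|z_r-X^s(r)\|_{\mathbb E}^2\le C(t-s+1)\delta^2.$$

*Proof:* Let $d_r\triangleq z_r-X^s(r)$ and $F_r\triangleq\int_r^{r+1}\Phi_\mu(X^s)$. Then $d_{r+1}=d_r-D(\bar g_r-F_r)$. The upper bound in (4) gives $\|\Phi_\mu(X^s)\|\le C\|z_s\|$ at all times after $s$. Hence $\|F_r\|\le C\|z_s\|$ and $\|F_r-\Phi_\mu(X^s(r))\|\le C\alpha\|z_s\|$.

By (12), we have $\|\bar g_r-F_r\|_{\mathbb E}\le CU$. Moreover, $\mathbb E[\bar g_r-F_r|\mathcal H_r]$ is within $C\delta$ of $\Phi_\mu(z_r)-\Phi_\mu(X^s(r))$ in $\|\cdot\|_{\mathbb E}$. Expanding the square,
$$\mathbb E\|d_{r+1}\|_*^2-\mathbb E\|d_r\|_*^2\le-2\|d_r\|_{\mathbb E}^2+C\delta\|d_r\|_{\mathbb E}+C\alpha U^2\le-\|d_r\|_{\mathbb E}^2+C\delta^2.$$
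Summing over $r$ and using $d_s=0$ proves the claim. $\blacksquare$

A time average cannot exclude short peaks. To control them, fix an integer $h\ge1$ and consider a delayed run. It has $x'_r=z'_r=x_0$ for $r\le h$ and $g'_r=0$ for $r<h$. It starts algorithm (3) at time $h$, using the same samples $\zeta_r$ as the original run. The delayed run also satisfies (11), and $z'_r$ has the law of $z_{r-h}$ for $r\ge h$.

The next lemma gains a small power of $r/h$ by absorption, in the spirit of the hole-filling method [11].

**Lemma 5.** *With $\gamma\triangleq1/(64\Lambda)$,*
$$\sum_{r=0}^T(1+r/h)^\gamma\|z_r-z'_r\|_{\mathbb E}^2\le C(hM^2+U^2).$$

*Proof:* Put $u\triangleq x-x'$, $v\triangleq z-z'$, $e\triangleq g-g'$ and $Q\triangleq\sqrt hM+U$. Let $w_r\triangleq(1+r/h)^\gamma$, and write $[a]^2\triangleq\sum_{r=0}^Tw_r\|a_r\|_{\mathbb E}^2$ for a sequence $a$. We have $w_r\le2$ for $r<h$, and $w_{r+m}\le(1+m)w_r$. Lemma 3 and Minkowski's inequality therefore give
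$$[e]\le\Lambda[u]+\sqrt{2h}\,U,\qquad[u-v]\le\alpha\Lambda[e]\le\frac{[u]}{16\Lambda}+\sqrt2Q.\tag{14}$$

Let $W_r\triangleq\mathbb E\|v_r\|_*^2$. Note that $v_{r+1}=v_r-D\bar e_r$, $\|v_r\|_{\mathbb E}\le2M$, and
$$\mathbb E[\bar e_r|\mathcal H_r]=\Phi_\mu(x_r)-\Phi_\mu(x'_r)+\mathbf 1_{r<h}\Phi_\mu(x_0).$$
Expanding the square and using Assumption 3,
$$W_{r+1}\le W_r-\|u_r\|_{\mathbb E}^2+\kappa^2\|u_r-v_r\|_{\mathbb E}^2+\alpha\|e_r\|_{\mathbb E}^2+4\kappa M^2\mathbf 1_{r<h}.$$
Multiply by $w_r$ and sum by parts. Since $W_0=0$ and $w_r-w_{r-1}\le2\gamma w_r/(h+r)$, (14) yields
$$[u]^2\le\tfrac14[u]^2+CQ^2+2\gamma\sum_{r=1}^T\frac{w_rW_r}{h+r}.\tag{15}$$

We now remove $D$ from $W_r$. Since $D^{-1}v_r=-\sum_{s<r}\bar e_s$, (13) and Lemma 3 give
$$W_r\le\|v_r\|_{\mathbb E}\Big(\kappa\sqrt h\,Q+\Lambda\sum_{s<r}\|u_s\|_{\mathbb E}\Big).$$
Furthermore,
$$\sum_{r=1}^T\frac{w_r}{(h+r)^2}\le\frac2h,\qquad\sum_{r=1}^Tw_r\Big(\frac1{h+r}\sum_{s<r}\|u_s\|_{\mathbb E}\Big)^2\le16[u]^2.$$
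The second estimate is a Hardy inequality. To check it, put $j=h+r$ and $l=h+s$. The relevant kernel is $j^{-1}(j/l)^{\gamma/2}\mathbf 1_{l<j}\le j^{-3/4}l^{-1/4}\mathbf 1_{l<j}$, and Schur's test with weights $l^{-1/2}$ bounds its norm by $4$.

By the Cauchy–Schwarz inequality, the last term of (15) is at most $2\gamma[v](\sqrt2\kappa Q+4\Lambda[u])$. As $[v]\le2[u]+2Q$ and $16\gamma\Lambda=1/4$, we obtain
$$[u]^2\le\tfrac12[u]^2+CQ[u]+CQ^2.$$
Thus $[u]\le CQ$, and so $[v]\le CQ$. $\blacksquare$

### D. Proof of Theorem 2

Let $\eta\triangleq\delta/M\in(0,1]$ and $J\triangleq\lceil4/\eta\rceil$. We claim that, for every $t\le T$,
$$\|z_t-X_\mu(t)\|_{\mathbb E}\le C\sqrt\eta\,\big(1+\ln(1/\eta)\big)M.\tag{16}$$
If $t<J$, this follows from Lemma 4, because $\sqrt J\delta\le c\sqrt\eta M$.

Otherwise, let $\bar h$ be the largest power of two with $J\bar h\le t$. For $h=1,2,4,\dots,\bar h$, define
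$$\phi(r)\triangleq\|z_r-X_\mu(t)\|_{\mathbb E},\qquad a_h\triangleq\frac1h\sum_{t-h<r\le t}\phi(r).$$
We must bound $a_1$. Lemmas 2 and 4 give
$$a_{\bar h}\le C(\sqrt J\delta+M/\sqrt J)\le C\sqrt\eta M.$$
For $h<\bar h$, we have
$$|a_h-a_{2h}|\le\frac1{2h}\sum_{t-h<r\le t}|\phi(r)-\phi(r-h)|.$$
We sum these differences over three ranges of $h$.

1) *The range $\alpha h\le\eta$.* By (13), $\|z_r-z_{r-h}\|_{\mathbb E}\le\kappa\alpha hM+\sqrt{\alpha h}\,\delta$. These scales contribute at most $C\eta M$ in total.

2) *The range $\alpha h>\eta$ and $(h/t)^{\gamma/2}\le\eta$.* Since $X_\mu(t)$ is deterministic, $\phi(r-h)=\|z'_r-X_\mu(t)\|_{\mathbb E}$. Hence $|\phi(r)-\phi(r-h)|\le\|z_r-z'_r\|_{\mathbb E}$. Here $1+r/h\ge t/h$ and $U/\sqrt h\le M$, so Lemma 5 gives
$$|a_h-a_{2h}|\le C(h/t)^{\gamma/2}M.$$
This geometric series sums to at most $C\eta M$, because $1/\gamma\le C$.

3) *The remaining range.* It contains at most $1+\frac2\gamma\log_2(1/\eta)$ scales. For each of them, take $s=t-Jh$ and use
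$$\|z_r-z_{r-h}\|_{\mathbb E}\le\|z_r-X^s(r)\|_{\mathbb E}+\|z_{r-h}-X^s(r-h)\|_{\mathbb E}+\|\Delta_hX^s(r-h)\|_{\mathbb E}.$$
By Lemma 4, the first two terms average to at most $C\sqrt J\delta$. Since $r-h-s\ge Jh/2$, Lemma 2 bounds the third by $CM/\sqrt J$. Each scale thus contributes at most $C\sqrt\eta M$.

This proves (16). Combining it with (12) and $\sqrt\eta(1+\ln(1/\eta))\le c\eta^{1/3}$ gives
$$\max_{t\le T}\|x_t-X_\mu(t)\|_{\mathbb E}\le CM^{2/3}\delta^{1/3}.\tag{17}$$

It remains to bound $M$. Let $R\triangleq\|x_0-x^*_\mu\|$. Since $\|X_\mu(t)\|\le\Omega(\kappa)R$, (17) and Young's inequality give $M\le2\Omega(\kappa)R+C\delta$. Also, $\delta\le\sqrt\alpha(\nu+\Lambda M)$. For $\alpha\le1/C$, it follows that
$$M\le C(R+\sqrt\alpha\,\nu),\qquad\delta\le C\sqrt\alpha(R+\nu).$$
Neither bound depends on $T$. By Young's inequality again, the right side of (17) is at most $\frac\varepsilon2R+C\sqrt\alpha(R+\nu)$. After lowering the cap on $\alpha$, it is at most $\varepsilon R+C\sqrt\alpha\,\nu$. Now (2) and Lemma 3 give (6). Applying Definition 1 to the smoothed game gives (7).

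For optimality, fix any game, $D$, $x_0$ and $t_0>0$. Run (3) with the step-size matrix $t_0D/T$, and let $T\to\infty$ and $\mu\to0$. Since $\Phi_\mu\to\Phi$ uniformly and $\varepsilon$ in (6) is arbitrary, $x_T\to X(t_0)$ in mean square. Thus the algorithm approaches every ratio in Definition 1. $\blacksquare$

## V. A Worst-Case Example

We now prove the lower bounds in Theorem 1. It suffices to treat large $\kappa$.

In the example, a slow agent $u$ pushes a fast agent $p$, which is coupled to $m$ oscillating pairs $(v_k,w_k)$. The pairs store the push and return it to $p$ at the same instant. They form a bank of resonators as in Foster's network synthesis [12]. The resulting logarithm is akin to the one in Landau's theorem on partial sums of bounded power series [13].

*The game.* Let $\omega_k\triangleq\pi(k-\frac14)$. We use two choices of $m$ and of the step-sizes $\epsilon_1,\dots,\epsilon_m$:

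- (a) $m=\lfloor\kappa\rfloor$ and $\epsilon_k=2\omega_k/\kappa$;
- (b) $m=\lfloor\kappa/\ln\kappa\rfloor$ and $\epsilon_k=2\omega_m/\kappa$ for all $k$.

Set $q_k\triangleq\sqrt{2/\epsilon_k}$, $s_k\triangleq\omega_k/\epsilon_k$ and $\beta\triangleq\kappa-1-\|q\|$. In both cases,
$$\|q\|^2\le c\kappa\ln\kappa,\qquad s_k\le\kappa/2\le\beta,\qquad\sum_{k\le m}\epsilon_k/k\le c.\tag{18}$$
Consider the dynamics
$$\begin{aligned}
\dot u&=-\alpha_u(u+\beta p),&\dot p&=-m\Big(p-\beta u+\sum_kq_kv_k\Big),\\
\dot v_k&=-\epsilon_k(v_k-q_kp+s_kw_k),&\dot w_k&=-\epsilon_k(w_k-s_kv_k).
\end{aligned}$$
This is (1) with $\Phi(x)=(I+S)x$ and $S$ skew-symmetric, so $\chi=1$. The entries $\beta$ and $s_k$ form a block-diagonal matrix of norm $\beta$, and the remaining entries form a matrix of norm $\|q\|$. Hence $\|I+S\|\le\kappa$.

In case (a), each agent is its own cluster. In case (b), the four clusters are $\{u\}$, $\{p\}$, $\{v_k\}_k$ and $\{w_k\}_k$. In either case, $S$ has zero diagonal blocks. Therefore $\Phi$ is the game mapping of the quadratic costs $f^i_j(x)=\frac12\|x^i\|^2+\langle x^i,(Sx)^i\rangle$.

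*The response.* Start from $u=1$, with all other actions at their equilibrium value $0$. By continuous dependence on $\alpha_u$ over finite time intervals, it suffices to bound $\sup_t|p(t)|$ from below when $\alpha_u=0$. In that case $p$ is bounded, by (8) for the agents other than $u$. Its Laplace transform is $\beta H(\lambda)/\lambda$, where
$$H\triangleq\frac1{1+Z},\qquad Z(\lambda)\triangleq\frac\lambda m+\sum_{k=1}^m\Big(\frac1{\lambda+\epsilon_k-\mathrm i\omega_k}+\frac1{\lambda+\epsilon_k+\mathrm i\omega_k}\Big).$$

For $\lambda=1+\mathrm i\omega$ with $0\le\omega\le m$, we compare $Z$ with the partial fraction expansion
$$Z_0(\lambda)\triangleq\coth\Big(\lambda+\frac{\mathrm i\pi}4\Big)=\sum_{k\ge1}\Big(\frac1{\lambda-\mathrm i\omega_k}+\frac1{\lambda+\mathrm i(\omega_k-\pi/2)}\Big).$$
Replacing $\omega_k-\pi/2$ by $\omega_k$ changes the sum by at most $c\sum_k(|\lambda|+k)^{-2}\le c/|\lambda|$. The terms with $k>m$ then total at most $\sum_{k>m}2|\lambda|/|\lambda^2+\omega_k^2|\le c|\lambda|/m$. Inserting the $\epsilon_k$ and the term $\lambda/m$, we obtain
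$$|Z-Z_0|\le\frac c{|\lambda|}+\frac{c|\lambda|}m+\sum_{k\le m}\frac{2\epsilon_k}{1+(\omega-\omega_k)^2}.$$
Splitting the integral at $\omega_k/2$ shows that
$$\int_0^\infty\frac{d\omega}{|\lambda|(1+(\omega-\omega_k)^2)}\le\frac ck.$$
Both $Z$ and $Z_0$ have positive real part, and $z\mapsto1/(1+z)$ is $1$-Lipschitz on that half-plane. Since $1/(1+Z_0)=\frac12(1+\mathrm ie^{-2\lambda})$, (18) gives
$$\int_0^m\Big|H(\lambda)-\frac{1+\mathrm ie^{-2\lambda}}2\Big|\frac{d\omega}{|\lambda|}\le c.\tag{19}$$

*The peak.* We average $p$ near $t=2$ with the Fejér kernel
$$K(s)\triangleq\frac1{2\pi}\int_{-m}^m\Big(1-\frac{|\omega|}m\Big)e^{-\mathrm i\omega s}d\omega=\frac{1-\cos ms}{\pi ms^2}.$$
This kernel is even, non-negative and of integral one. Hence
$$\theta\triangleq\int_0^\infty e^{2-t}K(t-2)\,dt\le1+\int_{-2}^2(\cosh s-1)K(s)\,ds\le1+\frac cm.$$
By Fubini's theorem and conjugate symmetry,
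$$\int_0^\infty p(t)e^{2-t}K(t-2)\,dt=\frac\beta\pi\operatorname{Re}\int_0^m\Big(1-\frac\omega m\Big)\frac{e^{2\lambda}H(\lambda)}\lambda\,d\omega.$$
By (19), replacing $H$ with $\frac12+\frac{\mathrm i}2e^{-2\lambda}$ changes the right side by at most $c\beta$. The constant $\frac12$ contributes $\beta\theta/2\ge0$. The other term contributes
$$\frac\beta{2\pi}\int_0^m\Big(1-\frac\omega m\Big)\frac{\omega\,d\omega}{1+\omega^2}\ge\frac\beta{2\pi}(\ln m-1).$$
Since $\kappa-\beta\le c\sqrt{\kappa\ln\kappa}$, we conclude that
$$\sup_t|p(t)|\ge\frac{\beta(\ln m-c)}{2\pi\theta}\ge\frac{\kappa\ln m}{2\pi}-c\kappa.$$
The initial error is $1$. Choice (a) thus proves the lower bound in (4), and choice (b) proves the statement for four clusters. $\blacksquare$

## VI. Conclusions

Uncoordinated constant step-sizes can amplify the initial error in a strongly monotone $N$-cluster game by a factor $\frac1{2\pi}\kappa\ln\kappa+\mathcal O(\kappa)$, and by no more. This factor is independent of the step-size ratios and of the size of the game. Under a cap on the largest step-size, it also governs gradient-free gradient tracking at all times, up to the noise floor. We have not optimized the polynomial constant in Theorem 2, and we have not determined the worst case for two or three clusters.
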